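# Admissible decay rates of the regularization in the continuous Gauss-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the regularization function $\varepsilon(t)$ may tend to zero in the continuous regularized Gauss-Newton method for nonlinear ill-posed equations in Hilbert spaces. We assume a Lipschitz continuous derivative and a Hölder source condition with exponent $\nu$ and small source element. For $\varepsilon(t)=\varepsilon_0e^{-ct}$ the answers are as follows. If $F'(\bar u)=RF'(u)$ with $\|R-I\|\le c_R$, $0<c_R\le0.46$, and if $0\le\nu<\frac12$, then the error is $o(\varepsilon(t)^\nu)$ whenever $(2\nu+1)c+c_R^2<2$. If the left side exceeds 2, this rate fails generically for some operator of the class. For $0.46<c_R<1$ we bound the threshold from both sides. Without a structural condition, local convergence holds for all operators if and only if $\nu\ge\frac12$ and $c<2$. Under a range invariance condition no restriction on the decay is needed. The results are proved for general monotone $\varepsilon$.

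**Key words.** nonlinear ill-posed problems, continuous Gauss-Newton method, regularization function, Lyapunov functionals, convergence rates, counterexamples.

**AMS Subject Classifications:** 65J15, 65J20, 47J06

## 1. INTRODUCTION AND MAIN RESULTS

Let $H_1,H_2$ be real Hilbert spaces, and let $y$ be a solution of the ill-posed equation

$$F(u)=f, \tag{1.1}$$

where $F:B(y,\rho)\subset H_1\to H_2$, $0<\rho\le\infty$, is Fréchet differentiable. Given an initial guess $u_0$ and data with $\|f_\delta-f\|\le\delta$, the continuous regularized Gauss-Newton method is the Cauchy problem

$$\dot u_\delta=-[F'(u_\delta)^*F'(u_\delta)+\varepsilon(t)I]^{-1}[F'(u_\delta)^*(F(u_\delta)-f_\delta)+\varepsilon(t)(u_\delta-u_0)],\quad u_\delta(0)=u_0. \tag{1.2}$$

For exact data its solution is denoted by $u(t)$. Throughout,

$$\varepsilon\in C^1([0,\infty)),\quad \varepsilon>0,\quad \dot\varepsilon\le0,\quad \varepsilon(t)\to0\ \text{ as }t\to\infty. \tag{1.3}$$

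We write $\mathcal A:=F'(y)$ and use the source condition

$$u_0-y=(\mathcal A^*\mathcal A)^\nu v,\qquad v\in N(\mathcal A)^\perp,\quad \nu\ge0, \tag{1.4}$$

which imposes no smoothness if $\nu=0$. We always assume that

$$\|F'(\bar u)-F'(u)\|\le L\|\bar u-u\|\quad\text{for all }u,\bar u\in B(y,\rho). \tag{1.5}$$

In some statements we require in addition, on the same ball and with linear operators $R(\bar u,u)$, that

$$F'(\bar u)=F'(u)R(\bar u,u),\qquad \|R(\bar u,u)-I\|\le C_R\|\bar u-u\|, \tag{1.6}$$

or that

$$F'(\bar u)=R(\bar u,u)F'(u),\qquad \|R(\bar u,u)-I\|\le c_R<1. \tag{1.7}$$

Method (1.2) was studied in [1], [2] as a continuous version of Bakushinskii's iteration [3], [4]. Kaltenbacher, Neubauer and Ramm [8] proved local convergence and the rate $O(\varepsilon(t)^\nu)$ under (1.5) for $\frac12\le\nu\le1$, and under (1.6) or (1.7) for $\nu\le\frac12$. They assume $|\dot\varepsilon|/\varepsilon\le c_\varepsilon<1$ in all three cases. Under (1.7) they also need

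$$c_\varepsilon<\tfrac12,\qquad c_\varepsilon+c_R(1+c_R)^2<1, \tag{1.8}$$

so that $c_R<0.466$. A simplified version of the method is analyzed in [10]. For the discrete iteration, tangential cone conditions are treated in [6] and [9]. In [9] the admissible geometric decay of the parameter is tied to the cone constant.

These restrictions are sufficient conditions. As [8] points out, the decay of $\varepsilon$ governs the speed of the method. It is therefore natural to ask whether there is a true limit to this decay, and where it lies. We know of no earlier treatment of this question for (1.2). The three nonlinearity conditions turn out to give three different answers.

To measure the decay, put $\bar\nu:=\min\{\nu,1\}$ and

$$\chi_\nu:=\inf\Big\{c\ge0:\ \sup_{0\le s\le t}e^{-c(t-s)}\frac{\varepsilon(s)^{2\bar\nu}}{\varepsilon(t)}<\infty\Big\},\qquad \chi:=\chi_{1/2}, \tag{1.9}$$

with $\inf\emptyset=\infty$. Thus $\chi$ is the upper Bohl exponent of $1/\varepsilon$ (cf. [5]), and $\chi\le c_\varepsilon$. If $\varepsilon(t)=\varepsilon_0e^{-ct}$, then $\chi_\nu=c$ for all $\nu\ge\frac12$. For $\nu<\frac12$ one has $\chi_\nu=\infty$ for every $\varepsilon$, as is seen by taking $s=t$.

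Our main result concerns (1.7). Put

$$\kappa:=1-\frac{c_R^2}{2},\qquad \gamma:=\begin{cases}\kappa&\text{if }c_R\le0.46,\\ \kappa^2&\text{if }0.46<c_R<1.\end{cases} \tag{1.10}$$

**Theorem 1.1.** *Let $\delta=0$, $0\le\nu<\frac12$ and $0<c_R<1$.*

(i) *Assume $(2\nu+1)\chi<2\gamma$. Let $F$ satisfy (1.7), and let (1.4) hold with $\|v\|$ sufficiently small. Then $u(t)$ exists and lies in $B(y,\rho)$ for all $t\ge0$, and*

$$\|u(t)-y\|=o(\varepsilon(t)^\nu)\quad\text{as }t\to\infty.$$

*If $\rho=\infty$, no smallness of $v$ is needed.*

(ii) *Assume $(2\nu+1)\chi>2\kappa$. Then there is a compact injective operator $F$ with injective derivatives, satisfying (1.5) and (1.7) with $\rho=\infty$, such that*

$$\limsup_{t\to\infty}\ \varepsilon(t)^{-\nu}\|u(t)-y\|=\infty$$

*for all $v$ in a dense $G_\delta$ subset of $H_1$.*

**Remark 1.2.** For $c_R\le0.46$ the boundary of the admissible region is therefore

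$$(2\nu+1)\chi+c_R^2=2.$$

For $\nu=0$ it separates guaranteed convergence from the occurrence of unbounded trajectories. We do not decide what happens on the boundary itself. For $0.46<c_R<1$ we show only that the critical value of $(2\nu+1)\chi$ lies in $[2\kappa^2,2\kappa]$. Part (i) covers all parameters allowed by (1.8). Since $2\kappa^2>\frac12$, it also gives local convergence for every $c_R<1$ if $c_\varepsilon\le\frac12$.

Under the Lipschitz condition alone we obtain a criterion for all $\nu$ and all $\varepsilon$, including the borderline case.

**Theorem 1.3.** *Let $\delta=0$ and $\nu\ge0$.*

(i) *Assume $\chi_\nu<2$. If (1.4) holds with $\|v\|$ sufficiently small, then $u(t)$ exists and lies in $B(y,\rho)$ for all $t\ge0$, and $\|u(t)-y\|\le C\|v\|\sqrt{\varepsilon(t)}$.*

(ii) *Assume $\chi_\nu\ge2$. Then there is a compact injective polynomial operator $F$ of degree two with injective derivatives, satisfying (1.5) with $\rho=\infty$, such that*

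$$\inf_{t\ge0}\|F(u(t))-f\|>0$$

*for all $v$ in an open dense subset of $H_1$.*

In both theorems the counterexample depends on $\varepsilon$ and $\nu$. Jin and Tautenhahn [7] remark that their analysis of Newton type iterations under (1.5) does not reach $\nu<\frac12$. Theorem 1.3 shows that for (1.2) no function $\varepsilon$ gives local convergence for all such problems.

Under (1.6) there is no limit to the decay.

**Proposition 1.4.** *Let $\delta=0$, let $F$ satisfy (1.6), and let $u_0-y\in N(\mathcal A)^\perp$ with $C_R\|u_0-y\|\le\frac18$ and $3\|u_0-y\|<\rho$. Then, for every $\varepsilon$ satisfying (1.3), $u(t)$ exists for all $t\ge0$ and tends to $y$.*

For noisy data, the usual a priori stopping rule works in the whole region of Theorem 1.1 (i). If $\nu=0$, choose $t_\delta\to\infty$ with $\delta/\sqrt{\varepsilon(t_\delta)}\to0$. If $\nu>0$, choose $t_\delta$ such that $\varepsilon(t_\delta)^{\nu+1/2}=\delta$.

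**Corollary 1.5.** *Let $F$, $\varepsilon$ and $u_0$ be as in Theorem 1.1 (i). For small $\delta>0$ the solution of (1.2) exists on $[0,t_\delta]$, and $u_\delta(t_\delta)\to y$ as $\delta\to0$. If $\nu>0$, then $\|u_\delta(t_\delta)-y\|=O(\delta^{2\nu/(2\nu+1)})$.*

The thresholds can be explained informally. For a linear problem, the initial residual is damped at best like $e^{-t}$. A nonlinearity can move this remainder into badly conditioned directions, where it acts as data noise and is amplified by $\varepsilon^{-1/2}$. This gives the number 2. Under (1.7), oscillation of the Jacobian slows the damping to $e^{-\kappa t}$. The loss $c_R^2/2$ is the squared radius in Jung's theorem for sets of diameter $c_R$ in Hilbert space [12].

Jung's theorem provides no such center for a set of operators. The main step of our proof replaces the center by a running mean of the past Jacobians, which leads to a Lyapunov functional with memory (Lemma 2.2). Its starting point, a comparison of the Gauss-Newton direction with a multiple of $y-u$, is related to the minimality arguments of [6], [9]. The counterexamples are direct sums of blocks on which (1.2) reduces to a scalar equation. One of them uses a screw line in the sense of [11]. The proofs of Theorem 1.3 (i) and Proposition 1.4 use the error decomposition and estimates of [8], and only integrate them differently.

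## 2. AUXILIARY RESULTS

We omit the index $\delta$ and write (1.2) as

$$F'(u)^*\big(F(u)-f_\delta+F'(u)\dot u\big)+\varepsilon(\dot u+u-u_0)=0. \tag{2.1}$$

By (1.5) there is a unique local solution. It depends continuously on $u_0$ and can be continued as long as it stays in a ball $B(y,\rho')$ with $\rho'<\rho$. Multiplying (2.1) by $\dot u$ shows that $\|F(u)-f_\delta\|^2+\varepsilon\|u-u_0\|^2$ is nonincreasing. Hence the solution is global if $\rho=\infty$.

We use the notation

$$w:=u-y,\quad w_0:=u_0-y,\quad r:=F(u)-f,\quad A:=F'(u),$$

$$T:=A^*A+\varepsilon I,\quad \mathcal T:=\mathcal A^*\mathcal A+\varepsilon I,\quad d(t):=(\varepsilon\mathcal T^{-1}w_0,w_0)^{1/2}.$$

Let $E_\lambda$ be the spectral family of $\mathcal A^*\mathcal A$. If (1.4) holds with $0\le\nu<\frac12$, then

$$\frac{d(t)^2}{\varepsilon(t)^{2\nu}}=\int\frac{\varepsilon^{1-2\nu}\lambda^{2\nu}}{\varepsilon+\lambda}\,d\|E_\lambda v\|^2\le\|v\|^2,\qquad \frac{d(t)}{\varepsilon(t)^\nu}\to0\ \text{ as }t\to\infty, \tag{2.2}$$

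by dominated convergence.

**Lemma 2.1.** *Let (1.7) hold, and let $\mathcal K$ be the closed convex hull of $\{F'(u):u\in B(y,\rho)\}$ in the operator norm. Then for all $B,B'\in\mathcal K$ and $x\in H_1$,*

$$\|(B-B')x\|\le c_R\|Bx\|, \tag{2.3}$$

$$2(Bx,B'x)\ge\kappa\big(\|Bx\|^2+\|B'x\|^2\big). \tag{2.4}$$

**Proof of Lemma 2.1.** By (1.7), inequality (2.3) holds when $B$ and $B'$ are values of $F'$. For fixed $a\in H_2$, the condition $\|a-a'\|\le c_R\|a\|$ describes a closed ball of vectors $a'$. For fixed $a'$ it reads

$$(1-c_R^2)\|a\|^2-2(a,a')+\|a'\|^2\le0,$$

which describes a closed ball of vectors $a$. So (2.3) extends to $\mathcal K$, first in one argument and then in the other. Squaring (2.3) and adding the same inequality with $B,B'$ interchanged gives (2.4). $\square$

**Lemma 2.2.** *Let (1.7) hold, and put $W:=(\|r\|^2+\varepsilon\|w\|^2)^{1/2}$. As long as the solution of (1.2) stays in $B(y,\rho)$,*

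$$W(t)\le C\Big(e^{-\gamma t}W(0)+\int_0^te^{-\gamma(t-s)}\big(\sqrt{\varepsilon(s)}\,d(s)+\delta\big)\,ds\Big), \tag{2.5}$$

*with $\gamma$ from (1.10) and an absolute constant $C$.*

**Proof of Lemma 2.2.** Let $|x|^2:=(Tx,x)=\|Ax\|^2+\varepsilon\|x\|^2$. Then $\dot w=-h+k$, where

$$h:=T^{-1}(A^*r+\varepsilon w),\qquad k:=T^{-1}\big(A^*(f_\delta-f)+\varepsilon w_0\big).$$

From $|h|^2=(r,Ah)+\varepsilon(w,h)$ we get $|h|\le W$. By (2.3), $\mathcal T\le4T$ and hence $T^{-1}\le4\mathcal T^{-1}$. Therefore

$$|k|\le\delta+2\sqrt\varepsilon\,d. \tag{2.6}$$

Since $\dot\varepsilon\le0$,

$$\tfrac{d}{dt}W^2\le2(Th,\dot w)\le-2|h|^2+2W|k|. \tag{2.7}$$

Put $g:=h-\kappa w$. Expanding $|g|^2$ and using $2\kappa-\kappa^2\ge\kappa$, we obtain

$$\begin{aligned}|h|^2&=|g|^2+2\kappa(Th,w)-\kappa^2|w|^2\\ &\ge\|Ag\|^2+2\kappa(r,Aw)-\kappa^2\|Aw\|^2+\kappa\varepsilon\|w\|^2.\end{aligned} \tag{2.8}$$

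Moreover,

$$r=Bw\quad\text{with}\quad B:=\int_0^1F'(y+\theta w)\,d\theta\in\mathcal K. \tag{2.9}$$

By (2.4) and (2.8), $|h|^2\ge\kappa^2W^2$. With (2.6) and (2.7) this proves (2.5) for $\gamma=\kappa^2$.

Now let $c_R\le0.46$. Put $\alpha:=\kappa/\sqrt2$ and define

$$\dot M=\alpha(A-M),\quad M(0)=A(0),\qquad \dot\Gamma=\alpha(A^*A-\Gamma),\quad \Gamma(0)=A(0)^*A(0).$$

Thus $M(t)$ and $\Gamma(t)$ are the means of $A(s)$ and $A(s)^*A(s)$ with respect to one probability measure $\pi_t$ on $[0,t]$. In particular $M\in\mathcal K$. Set

$$D:=A-M,\quad q:=r-Mw,\quad \Lambda:=M^*M-\kappa\Gamma,\quad Z:=(1-\kappa)A^*A-D^*D.$$

Integrating (2.4) for the pair $A(s),A(s')$ with respect to $\pi_t\otimes\pi_t$ gives $\Lambda\ge0$. Jensen's inequality gives $\Gamma\ge M^*M$. Hence

$$0\le\Lambda\le\tfrac12c_R^2\,M^*M. \tag{2.10}$$

Because $D^*M+M^*D=A^*A-M^*M-D^*D$, we have $\dot\Lambda=\alpha(Z-\Lambda)$. Also

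$$\dot w=-\kappa w-g+k,\qquad \dot q=-(\kappa+\alpha)Dw-Dg+Dk.$$

We insert the identity $2(r,Aw)=\|r\|^2+\|Aw\|^2-\|q-Dw\|^2$ into (2.8) and use (2.7). With $\partial:=\frac d{dt}+2\kappa$, this and the preceding formulas yield

$$\begin{aligned}
\partial W^2&\le-2\|Ag\|^2-2\kappa(Zw,w)-4\kappa(q,Dw)+2\kappa\|q\|^2+2W|k|,\\
\partial\|q\|^2&=-2(\kappa+\alpha)(q,Dw)-2(q,Dg)+2\kappa\|q\|^2+2(q,Dk),\\
\partial(\Lambda w,w)&=\alpha(Zw,w)-\alpha(\Lambda w,w)-2(\Lambda w,g)+2(\Lambda w,k).
\end{aligned}$$

Define

$$V:=W^2-\beta\|q\|^2+\frac{2\kappa}{\alpha}(\Lambda w,w),\qquad \beta:=\frac{2\kappa}{\kappa+\alpha}=4-2\sqrt2.$$

By (2.3) and (2.9), $\|q\|\le c_R\|r\|$ and $\|Mw\|\le(1+c_R)\|r\|$. With (2.10) this gives

$$\tfrac34W^2\le V\le2W^2. \tag{2.11}$$

Likewise $\|Dk\|\le c_R|k|$ and $\|Mk\|\le(1+c_R)|k|$, so all terms containing $k$ are bounded by $CW|k|$. The terms $(Zw,w)$ and $(q,Dw)$ cancel in $\partial V$, and there remains

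$$\begin{aligned}\partial V\le{}&-2\|Ag\|^2+\big[2\beta(q,Dg)-2\kappa(\beta-1)\|q\|^2\big]\\ &+\Big[-\frac{4\kappa}{\alpha}(\Lambda w,g)-2\kappa(\Lambda w,w)\Big]+CW|k|.\end{aligned}$$

Since $\beta^2/(\beta-1)=8$, the first bracket is at most $\frac4\kappa\|Dg\|^2$. Since $\Lambda\ge0$ and $\alpha^2=\kappa^2/2$, the second is at most $\frac4\kappa(\Lambda g,g)$. By (2.3) and (2.10) their sum is at most

$$\frac2\kappa\,c_R^2\big(2+(1+c_R)^2\big)\|Ag\|^2.$$

This does not exceed $2\|Ag\|^2$ if $c_R^2\big(\frac52+(1+c_R)^2\big)\le1$. For $c_R\le0.46$ the left side of this condition is less than $0.981$. Consequently

$$\dot V\le-2\kappa V+C\sqrt V\,|k|.$$

Integration, together with (2.6) and (2.11), proves (2.5) for $\gamma=\kappa$. $\square$

The next two lemmas provide the blocks of the counterexamples. In both, $y=0$, $f=f_\delta=0$, and $u_0$ is given by (1.4) for the operator $F_n$.

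**Lemma 2.3.** *Let $0\le\nu<\frac12$, $0<c_R<1$ and $(2\nu+1)\chi>2\kappa$. For each $n\in\mathbb N$ there are an injective map $F_n$ from $\mathbb R^2$ into a Hilbert space and a vector $v_n$ with $\|v_n\|\le1/n$ having the following properties. One has $F_n(0)=0$, the derivatives are injective with $\|F_n'\|\le2/n$, and (1.5) with $L=1$ and (1.7) hold on $\mathbb R^2$. For $v=v_n$ the solution of (1.2) satisfies $\|u(t)\|>n\,\varepsilon(t)^\nu$ for some $t$.*

**Proof of Lemma 2.3.** Let $Y$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R$, regarded as a real Hilbert space. Let $\phi(x)\in Y$ be the function $\lambda\mapsto e^{i\lambda x}$, so that $(\phi(x),\phi(x'))=e^{-(x-x')^2/2}$. With $\eta:=(1/\kappa-1)^{1/2}\in(0,1)$ and a parameter $\omega>0$, put

$$G(\zeta):=\eta\int_0^\zeta\phi(\omega x)\,dx,\qquad \psi(\zeta):=(G(\zeta),G'(\zeta))=\eta^2\int_0^\zeta e^{-\omega^2x^2/2}dx.$$

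Then

$$\|G'\|=\eta,\quad \|G''\|=\eta\omega,\quad \|G'(\zeta)-G'(\zeta')\|^2\le2\eta^2,\quad |\psi|\le2\eta^2/\omega.$$

For $\sigma>0$, $0<\tau\le1$ and $a,b>0$ with $a^2+b^2=1$, define

$$F_n(x,z):=\sigma\big(x,\ \tau z,\ G(\zeta)\big)\in\mathbb R^2\oplus Y,\qquad \zeta:=ax+b\tau z.$$

This map and its derivatives are injective, $\|F_n'\|\le2\sigma$, and $\|F_n''\|\le\sigma\omega$. For $h\in\mathbb R^2$ and $j:=ah_1+b\tau h_2$,

$$\|(F_n'(\bar u)-F_n'(u))h\|^2\le2\sigma^2\eta^2j^2\le\frac{2\eta^2}{1+\eta^2}\|F_n'(u)h\|^2=c_R^2\|F_n'(u)h\|^2.$$

Hence (1.7) holds: let $R$ map $F_n'(u)h$ to $F_n'(\bar u)h$, and let $R=I$ on the orthogonal complement of the range of $F_n'(u)$.

Let $u_0=(x_0,0)$ and $\hat\varepsilon:=\varepsilon/\sigma^2$. Equation (2.1) becomes

$$(1+\hat\varepsilon)(\dot x+x)=\hat\varepsilon x_0-a(\psi+\eta^2\dot\zeta),\qquad (\tau^2+\hat\varepsilon)(\dot z+z)=-b\tau(\psi+\eta^2\dot\zeta).$$

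It follows that

$$(1+m\eta^2)\dot\zeta=p-\zeta-m\psi,\qquad \dot z+z=\frac{b\tau}{\tau^2+\hat\varepsilon}\cdot\frac{\eta^2(\zeta-p)-\psi}{1+m\eta^2}, \tag{2.12}$$

where

$$p:=\frac{a\hat\varepsilon x_0}{1+\hat\varepsilon},\qquad m:=\frac{a^2}{1+\hat\varepsilon}+\frac{b^2\tau^2}{\tau^2+\hat\varepsilon}\le1.$$

We now choose the parameters. Fix $c<\chi$ with $(\nu+\frac12)c>\kappa$. Then fix $a$ close to 1 and $\varepsilon_1\in(0,1)$ small, so that

$$\kappa_1:=\Big(1+\frac{\eta^2a^2}{1+\varepsilon_1}\Big)^{-1}<\big(\nu+\tfrac12\big)c<c.$$

For every $\ell>0$ there are arbitrarily large $s$ with $\varepsilon(s+\ell)\le e^{-c\ell}\varepsilon(s)$. Otherwise iteration and monotonicity would give $\varepsilon(t)\ge e^{-c(t-s+\ell)}\varepsilon(s)$ for all large $s$ and all $t\ge s$, and hence $\chi\le c$. For such $\ell$ and $s$, to be fixed below, put

$$\sigma^2:=\varepsilon(s)/\varepsilon_1,\quad \tau:=e^{-c\ell/2},\quad x_0:=\sigma^{2\nu}/n,\quad \omega:=1/(x_0\tau^2).$$

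Then $|\psi|\le2\eta^2x_0\tau^2$. By (2.12), the function $\bar\zeta:=\zeta+2x_0\tau^2$ satisfies $(1+m\eta^2)\dot{\bar\zeta}\ge p-\bar\zeta$. Let $c_1:=a\varepsilon_1/(1+\varepsilon_1)$. We have $\bar\zeta(0)\ge c_1x_0$, and $p\ge c_1x_0$ on $[0,s]$. Thus $\bar\zeta(s)\ge c_1x_0$. For $t\ge s$ we have $p>0$ and $(1+m\eta^2)^{-1}\le\kappa_1$, so

$$\bar\zeta(t)\ge c_1x_0e^{-\kappa_1(t-s)}.$$

On $J:=[s+\ell,s+\ell+1]$ one has $\hat\varepsilon\le\tau^2$ and $p\le x_0\tau^2$. Since $\kappa_1<c$, for large $\ell$ the second equation in (2.12) gives

$$\dot z+z\ge\frac{b\eta^2x_0}{4\tau}\big(c_1e^{-\kappa_1(\ell+1)}-5e^{-c\ell}\big)\ge c_2x_0e^{(c/2-\kappa_1)\ell}=:S\quad\text{on }J.$$

Neither $c_2>0$ nor the required size of $\ell$ depends on $s$, and $c_2$ is independent of $\ell$. Integration gives $z(s+\ell+1)-e^{-1}z(s+\ell)\ge(1-e^{-1})S$. So $|z(t)|\ge S/3$ at one endpoint $t$ of $J$. There $\varepsilon(t)^\nu\le(\sigma\tau)^{2\nu}=nx_0e^{-c\nu\ell}$, and therefore

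$$\frac{\|u(t)\|}{\varepsilon(t)^\nu}\ge\frac{c_2}{3n}\,e^{((\nu+1/2)c-\kappa_1)\ell}.$$

Fix $\ell$ so large that the right side exceeds $n$. Then take $s$ so large that $\sigma\le1/n$ and $\sigma\omega=n\sigma^{1-2\nu}e^{c\ell}\le1$.

Finally, $N:=F_n'(0)^*F_n'(0)\ge\sigma^2\operatorname{diag}(1,\tau^2)$. As $2\nu<1$, the Löwner-Heinz inequality shows that $v_n:=N^{-\nu}u_0$ satisfies

$$\|v_n\|^2=(N^{-2\nu}u_0,u_0)\le\sigma^{-4\nu}x_0^2=n^{-2}.\qquad\square$$

**Lemma 2.4.** *Let $\nu\ge0$ and $\chi_\nu\ge2$. For each $n\in\mathbb N$ there are an injective polynomial map $F_n:\mathbb R^3\to\mathbb R^4$ of degree two and a nonempty open set $O_n\subset B(0,1/n)$ having the following properties. One has $F_n(0)=0$, the derivatives are injective, and all coefficients have modulus at most $2/n$. For $v\in O_n$ the solution of (1.2) satisfies $\inf_t\|F_n(u(t))\|>0$.*

**Proof of Lemma 2.4.** Put

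$$\hat\varepsilon:=n^2\varepsilon,\qquad b:=\tfrac14n^{-2\nu-1},\qquad \mu:=\frac{b}{2(1+\hat\varepsilon(0))}.$$

There are times $0\le s\le t_*$ such that $\theta:=5\sqrt{\hat\varepsilon(t_*)}$ and $\zeta_1:=\theta e^{(1-\mu)(t_*-s)}$ satisfy

$$\theta\le1,\qquad 126\,\zeta_1\le\mu\,\hat\varepsilon(s)^{\bar\nu},\qquad \zeta_1\le5\sqrt{\hat\varepsilon(s)}. \tag{2.13}$$

Indeed, for $\nu<\frac12$ take $s=t_*$ large. For $\nu\ge\frac12$, the supremum in (1.9) is infinite for $c=2(1-\mu)$. So the second inequality can be met with $t_*$ arbitrarily large. The third then follows from $\mu\hat\varepsilon(s)^{\bar\nu-1/2}\le1$.

Let $\tau^2:=\hat\varepsilon(t_*)/(1+\hat\varepsilon(0))$. Let $\sigma^2:=\hat\varepsilon(s)/(1+\hat\varepsilon(0))$ if $\nu<1$, and $\sigma:=1$ if $\nu\ge1$. Then $0<\tau\le\sigma\le1$. Define

$$F_n(\xi,x,z):=\tfrac1n\big(\xi-\tfrac12\zeta^2,\ \sigma x,\ \tau z,\ P(\zeta)\big),\qquad \zeta:=x+z,\quad P(\zeta):=\zeta(\zeta-\theta).$$

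This map and its derivatives are injective.

Let $O_n$ be the open set of all $v\in B(0,1/n)$ for which $u_0=(\xi_0,x_0,z_0)$ satisfies

$$\xi_0>b,\qquad x_0>b\sigma^{2\nu},\qquad z_0>0. \tag{2.14}$$

To see that it is not empty, note that

$$F_n'(0)^*F_n'(0)=n^{-2}(1\oplus N),\qquad N=\begin{pmatrix}\sigma^2+\theta^2&\theta^2\\ \theta^2&\tau^2+\theta^2\end{pmatrix}.$$

The largest eigenvalue $\lambda\ge\sigma^2$ of $N$ has an eigenvector $(1,a)$ with $0<a\le1$. The element $v=\frac1{2n}(1,1,a)$ gives $u_0=2b(1,\lambda^\nu,\lambda^\nu a)$, so it belongs to $O_n$.

Let $v\in O_n$ and put $Q:=\dot\xi+\xi-\frac12\zeta^2-\zeta\dot\zeta$. The components of (2.1) are

$$Q+\hat\varepsilon(\dot\xi+\xi-\xi_0)=0,$$

$$(\sigma^2+\hat\varepsilon)(\dot x+x)-\hat\varepsilon x_0=(\tau^2+\hat\varepsilon)(\dot z+z)-\hat\varepsilon z_0=\zeta Q-P'(P+P'\dot\zeta).$$

The first gives $Q=\frac{\hat\varepsilon}{1+\hat\varepsilon}(\xi_0-\frac12\zeta^2-\zeta\dot\zeta)$. The other two then yield

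$$(1+mP'^2+j\zeta^2)\,\dot\zeta=p-(1-j\xi_0)\zeta-mPP'-\tfrac12j\zeta^3, \tag{2.15}$$

where

$$m:=\frac1{\sigma^2+\hat\varepsilon}+\frac1{\tau^2+\hat\varepsilon},\quad j:=\frac{m\hat\varepsilon}{1+\hat\varepsilon}\le\min\{m,2\},\quad p:=\frac{\hat\varepsilon x_0}{\sigma^2+\hat\varepsilon}+\frac{\hat\varepsilon z_0}{\tau^2+\hat\varepsilon}>0.$$

For $\zeta\ge\theta$ one has $0\le PP'\le\frac12\zeta P'^2\le2\zeta^3$. We bound $\zeta$ from below on three successive intervals.

On $[0,s]$, (2.14) and the choice of $\sigma$ give $p\ge\mu\hat\varepsilon(s)^{\bar\nu}\ge126\zeta_1$. In particular $\zeta(0)>p(0)>\zeta_1$. By (2.13), $m\zeta_1^2\le50$. Thus at $\zeta=\zeta_1$ the right side of (2.15) exceeds $p-126\zeta_1\ge0$. Hence $\zeta>\zeta_1$ on $[0,s]$.

On $[s,t_*]$ we have $m\hat\varepsilon\ge\frac12$, so $j\xi_0>\mu$. For $\zeta\ge\theta$ the right side of (2.15) therefore exceeds

$$-\zeta\big[1-\mu+\tfrac12(mP'^2+j\zeta^2)\big].$$

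Since $\mu\le\frac12$, this gives $\dot\zeta>-(1-\mu)\zeta$. Hence $\zeta(t)>\zeta_1e^{-(1-\mu)(t-s)}\ge\theta$ on $[s,t_*]$.

On $[t_*,\infty)$ we have $m\theta^2\ge\frac{25}2$. At $\zeta=\frac34\theta$ one computes $PP'=-\frac18\theta^2\zeta$ and $\frac12j\zeta^2\le\frac9{16}$. So the right side of (2.15) exceeds $\zeta\big(\frac{25}{16}-1-\frac9{16}\big)=0$ there.

Thus $\zeta(t)>\frac34\theta$ for all $t\ge0$. The assertion follows from $\|F_n(u)\|\ge\tau\zeta/(\sqrt2\,n)$. $\square$

## 3. PROOF OF THE MAIN RESULTS

Let $F_n:\mathbb R^m\to Y_n$ be the maps of Lemma 2.3 or of Lemma 2.4. Their direct sum is

$$F(u):=\big(F_n(u^{(n)})\big)_{n\ge1},\qquad u=(u^{(n)})_{n\ge1}\in H_1:=\ell^2(\mathbb R^m), \tag{3.1}$$

with $H_2:=\bigoplus Y_n$, $y=0$ and $f=0$. In both cases $\|F_n(x)\|\le\frac Cn(\|x\|+\|x\|^2)$. Hence $F$ is well defined. It is compact, being a uniform limit on bounded sets of continuous maps of finitely many variables.

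The derivatives $F_n'$ have a common Lipschitz constant. So $F$ is differentiable, has a block diagonal derivative, and satisfies (1.5). Injectivity of the maps and of their derivatives passes to $F$, and so does (1.7) in the case of Lemma 2.3. Both (1.2) and (1.4) split into the corresponding equations for the blocks.

**Proof of Theorem 1.1.** (i) We allow $\delta\ge0$ for later use. Choose $c>\chi$ with $\lambda:=\gamma-(\nu+\frac12)c>0$. By (1.9),

$$e^{-\gamma(t-s)}\varepsilon(s)^{\nu+1/2}\le Ce^{-\lambda(t-s)}\varepsilon(t)^{\nu+1/2},\qquad 0\le s\le t.$$

By (2.3) and (2.9), $W(0)\le(2\|\mathcal A\|+\sqrt{\varepsilon(0)})\|w_0\|\le C\|v\|$. Since $\|w\|\le W/\sqrt\varepsilon$, Lemma 2.2 gives

$$\|w(t)\|\le C\varepsilon(t)^\nu\Big(e^{-\lambda t}\|v\|+\int_0^te^{-\lambda(t-s)}\frac{d(s)}{\varepsilon(s)^\nu}\,ds\Big)+\frac{C\delta}{\sqrt{\varepsilon(t)}}, \tag{3.2}$$

as long as the solution stays in $B(y,\rho)$. Here $C$ does not depend on $v$, $\delta$ or $t$. By (2.2), the expression in parentheses is bounded by $C\|v\|$ and tends to zero as $t\to\infty$.

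Let $\delta=0$. If $\|v\|$ is small or $\rho=\infty$, then (3.2) keeps the solution in a ball of radius $\rho'<\rho$. It is therefore global, and (3.2) gives the rate.

(ii) Take (3.1) with the blocks of Lemma 2.3. For $K\in\mathbb N$ let

$$U_K:=\{v\in H_1:\ \|u(t)\|>K\varepsilon(t)^\nu\text{ for some }t\ge0\}.$$

This set is open by continuous dependence on $u_0$. Given $v\in H_1$ and $n\ge K$, replace the component $v^{(n)}$ by $v_n$. The new element lies in $U_K$, and its distance from $v$ is at most $\|v^{(n)}\|+1/n$, which tends to zero as $n\to\infty$. So $U_K$ is dense.

By Baire's theorem, $\bigcap_KU_K$ is a dense $G_\delta$ set. For $v$ in this set the continuous function $\varepsilon(t)^{-\nu}\|u(t)\|$ is unbounded on $[0,\infty)$. $\square$

**Proof of Theorem 1.3.** (i) As in [8], (1.2) can be written as $\dot w+w=\Phi$ with

$$\Phi=T^{-1}A^*(Aw-r)+\varepsilon T^{-1}\big[(\mathcal A-A)^*\mathcal A+A^*(\mathcal A-A)\big]\mathcal T^{-1}w_0+\varepsilon\mathcal T^{-1}w_0. \tag{3.3}$$

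Since $\chi_\nu<2$, we have $\nu\ge\frac12$. Hence $w_0=\mathcal A^*\tilde v$ with $\|\tilde v\|\le C\|v\|$. We use (1.5) and the bounds

$$\|\varepsilon T^{-1}\|\le1,\quad \|\mathcal A\mathcal T^{-1}\mathcal A^*\|\le1,\quad \|T^{-1}A^*\|\le\frac1{2\sqrt\varepsilon},\quad \|\mathcal T^{-1}\mathcal A^*\|\le\frac1{2\sqrt\varepsilon}.$$

They give

$$\|\Phi\|\le\frac{L\|w\|^2}{4\sqrt\varepsilon}+\frac54L\|\tilde v\|\,\|w\|+C\|v\|\varepsilon^{\bar\nu}.$$

Choose $c\in(\chi_\nu,2)$ and $\mu>0$ with $1-2\mu>c/2$. Let $\|v\|$ be so small that $\frac54L\|\tilde v\|\le\mu$. As long as $L\|w\|\le4\mu\sqrt\varepsilon$ and $\|w\|<\rho$, we have $\|\Phi\|\le2\mu\|w\|+C\|v\|\varepsilon^{\bar\nu}$. By (1.9), $\varepsilon(s)^{\bar\nu}\le Ce^{c(t-s)/2}\sqrt{\varepsilon(t)}$ for $0\le s\le t$. Gronwall's inequality now gives

$$\|w(t)\|\le e^{-(1-2\mu)t}\|w_0\|+C\|v\|\int_0^te^{-(1-2\mu)(t-s)}\varepsilon(s)^{\bar\nu}ds\le C'\|v\|\sqrt{\varepsilon(t)}.$$

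Take $\|v\|$ so small that $LC'\|v\|<4\mu$ and $C'\|v\|\sqrt{\varepsilon(0)}<\rho$. Then the two provisional bounds hold at $t=0$ and can never be reached. So the estimate is valid for all $t\ge0$.

(ii) Take (3.1) with the blocks of Lemma 2.4. Then $F$ is a polynomial operator of degree two. The set $\bigcup_n\{v:v^{(n)}\in O_n\}$ is open. It is dense by the replacement argument in the proof of Theorem 1.1 (ii). If $v^{(n)}\in O_n$, then

$$\inf_t\|F(u(t))\|\ge\inf_t\|F_n(u^{(n)}(t))\|>0.\qquad\square$$

**Proof of Proposition 1.4.** We may assume $w_0\ne0$. By (1.6),

$$Aw-r=A\int_0^1[I-R(y+\theta w,u)]\,d\theta\;w,$$

$$(\mathcal A-A)^*\mathcal A=[I-R(u,y)]^*\mathcal A^*\mathcal A,\qquad A^*(\mathcal A-A)=A^*A[R(y,u)-I].$$

Also $\|\varepsilon\mathcal T^{-1}w_0\|\le d\le\|w_0\|$. As long as $\|w\|\le3\|w_0\|$, (3.3) therefore gives

$$\|\Phi\|\le\tfrac12C_R\|w\|^2+2C_R\|w_0\|\,\|w\|+d\le\tfrac12\|w\|+d.$$

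Hence

$$\|w(t)\|\le e^{-t/2}\|w_0\|+\int_0^te^{-(t-s)/2}d(s)\,ds\le2\|w_0\|.$$

So the solution is global and this estimate holds for all $t$. By (2.2) with $\nu=0$, it implies $w(t)\to0$. $\square$

**Proof of Corollary 1.5.** For both stopping rules, $t_\delta\to\infty$ and $\delta/\sqrt{\varepsilon(t_\delta)}\to0$ as $\delta\to0$. By monotonicity of $\varepsilon$, the last term in (3.2) is uniformly small on $[0,t_\delta]$. Hence for small $\delta$ the solution stays in $B(y,\rho)$ on this interval, and (3.2) at $t=t_\delta$ gives convergence. If $\nu>0$, then

$$\varepsilon(t_\delta)^\nu=\frac{\delta}{\sqrt{\varepsilon(t_\delta)}}=\delta^{2\nu/(2\nu+1)},$$

which gives the rate. $\square$
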